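# Horizon-free Adversarial Reinforcement Learning at the Bandit Rate in Convex Model Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for reinforcement learning (RL) in a general model class pay once for exploration and once for the dimension of the class. In linear mixture MDPs the two costs multiply to the familiar rate $d\sqrt K$. We remove the second cost from the leading term for every convex class of transition kernels, even with adversarial rewards and an arbitrarily long horizon. We introduce the *bandit dimension* $\mathfrak b$ of a class, which counts the state-action pairs that must be explored separately. It is at most $\min\{2d,|\mathcal S||\mathcal A|\}$, and it can equal $1$ for arbitrarily large $d$. Against an oblivious adversary with full-information feedback, our algorithm has expected regret $\tilde O(\sqrt{\mathfrak bK\log(|\mathcal S||\mathcal A|)})$, plus an additive term polynomial in $d$ and in logarithms of the other parameters. A lower bound shows that the leading term is optimal up to factors logarithmic in $d$, $H$ and $K$. A second lower bound shows that, for each class with bounded likelihood ratios, adversarial RL is asymptotically no harder, up to logarithms, than a stochastic bandit problem on that class.

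## 1 Introduction

A central question in episodic RL is whether planning over $H$ steps makes learning harder than it is in a bandit problem. For time-homogeneous linear mixture MDPs of dimension $d$, Zhou and Gu (2022) proved regret $\tilde O(d\sqrt K+d^2)$ over $K$ episodes. This bound is *horizon-free*: it depends on $H$ only through logarithms. Ji et al. (2023) obtained the same rate for adversarial rewards, up to logarithms of the numbers of states and actions.

These results compare RL with the hardest bandit having $d$ parameters. For a given model class, that benchmark can be far too pessimistic. A tabular MDP has about $|\mathcal S|^2|\mathcal A|$ parameters but only $|\mathcal S||\mathcal A|$ pairs to try. An inventory system with an unknown demand law has many parameters, yet a high stock level reveals everything that a lower one does. Bounds for general classes miss this distinction, because they multiply an eluder dimension by a log-covering number (Huang et al., 2023; Wang et al., 2025). We therefore ask:

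> *For a given class of transition models, is long-horizon RL with adversarial reward harder than the bandit problems that the class contains?*

We study this question for all convex classes. On finite spaces these are linear mixture models with convex constraints on the parameter. We propose **H**orizon-**F**ree **D**ebiased **O**ccupancy **P**olicy **S**earch (HF-DOPS), which plans with coarse models and corrects their values with held-out trajectories. Our contributions are as follows.

- We define the bandit dimension $\mathfrak b$ of a convex class. It is at most $2d$, and at most the number of state-action pairs that are mutually incomparable in the information they provide.
- We prove a horizon-free regret bound with leading term $\tilde O(\sqrt{\mathfrak bK\log(|\mathcal S||\mathcal A|)})$. Polynomial dependence on the number of parameters is confined to an additive term.
- We prove a matching lower bound in terms of $\mathfrak b$, $K$ and $\log(|\mathcal S||\mathcal A|)$. We also show that every class with bounded likelihood ratios and large enough $\mathfrak b$ contains a stochastic bandit problem with regret $\Omega(\sqrt{\mathfrak bK})$.

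The result is statistical: we do not claim that HF-DOPS runs in polynomial time.

**Notation.** We write $z=(s,a)\in\mathcal Z=\mathcal S\times\mathcal A$ and $x=(z,s')$, and view a kernel as a function $Q(x)=Q(s'|z)$. For functions $D$ and $W\ge0$ of $x$, and a function $f$ of $s'$, let
$$[Df](z)=\sum_{s'}D(z,s')f(s'),\qquad \|D\|_{z,W}^2=\sum_{s'}\frac{D(z,s')^2}{W(z,s')},$$
with $0/0=0$ and $a/0=\infty$ for $a>0$. The function $f$ may also depend on $z$. Thus $\|P-Q\|^2_{z,Q}$ is the $\chi^2$-divergence between two rows. The letter $C$ denotes an absolute constant that may change between occurrences. We set $\iota=\log(4d|\mathcal S||\mathcal A|HK)$, and $\tilde O$ hides logarithms of $d$, $H$ and $K$.

## 2 Related Work

**RL with function approximation.** Linear mixture MDPs were studied by Ayoub et al. (2020) and Zhou et al. (2021). The lower bounds of order $d\sqrt K$ (Zhou et al., 2021; Zhou and Gu, 2022) use exponentially many actions, so they are consistent with our theorem. In general decision making, convexity can replace the log-size of the model class by that of the policy class (Foster et al., 2022). That result needs convexity of the set of *trajectory laws*, and taking this convex hull can make an MDP class exponentially harder. We need convexity only of the one-step kernels.

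**Horizon-free RL.** For fixed rewards, horizon-free bounds are known for tabular MDPs (Zhang et al., 2021; Zhou et al., 2026), linear mixture MDPs (Zhou and Gu, 2022), and general model classes (Huang et al., 2023; Wang et al., 2025). In the last two settings the leading term grows with the dimension or log-size of the class. Chen (2026) showed that tabular RL is harder than contextual bandits by a slowly growing factor, so the comparison cannot hold up to constants.

**RL with adversarial reward.** Online learning over occupancy measures goes back to Zimin and Neu (2013) and Rosenberg and Mansour (2019). The closest work to ours is Ji et al. (2023), whose feasible sets we adapt. In tabular MDPs, the extra $\sqrt{|\mathcal S|}$ caused by estimating whole rows was removed by Tiapkin et al. (2025) under full information. Under bandit feedback it was removed by Kulkarni et al. (2026), Li and Tsuchiya (2026) and Zhang (2026). These bounds are polynomial in $H$. Our theorem removes the analogous cost for all convex classes, under full information.

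**Sources of the techniques.** The bandit dimension is a $\chi^2$ variant of the star number (Hanneke and Yang, 2015; Foster et al., 2021). Lemma 4.4 follows the minimax theory of linear estimators (Donoho, 1994; Juditsky and Nemirovski, 2009). We also use doubly robust corrections (Jiang and Li, 2016), a reward-free warm-up (Sherman et al., 2024), and bonuses that create negative regret (Zimmert and Lattimore, 2022). Kulkarni et al. (2026) also deliberately delay the use of data.

## 3 Preliminaries

### 3.1 MDPs with adversarial reward

The spaces $\mathcal S$ and $\mathcal A$ are finite. Each episode starts at a fixed state $s_1$. At step $h\le H$ the agent takes an action $a_h$ and observes $s_{h+1}\sim\mathbb P(\cdot|s_h,a_h)$. The unknown kernel $\mathbb P$ is the same at all steps and episodes. The reward function $r^k$ of episode $k$ is revealed when that episode ends. Policies may depend on the history of the episode, which includes the agent's private randomness.

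### 3.2 Value function and regret

Let $V^\pi(r)=\mathbb E^\pi_{\mathbb P}\sum_{h=1}^Hr(z_h)$. If the agent plays $\pi^k$ in episode $k$, then
$$\mathrm{Regret}(K)=\max_\pi\sum_{k=1}^K\big(V^\pi(r^k)-V^{\pi^k}(r^k)\big).$$
The maximum is attained by a Markov policy $\pi^*$.

**Assumption 3.1 (Uniform oblivious reward).** The functions $r^k:\mathcal Z\to[0,1/H]$ are arbitrary, and are fixed before the interaction.

The normalization is that of Ji et al. (2023).

**Assumption 3.2 (Convex class).** The kernel $\mathbb P$ lies in a known compact convex set $\mathcal P$ of kernels whose linear span has dimension $d$.

A linear mixture MDP is the case where $\mathcal P$ consists of the valid kernels $\langle\phi(\cdot),\theta\rangle$ with $\|\theta\|_2\le B$.

### 3.3 Bandit dimension

**Definition 3.3.** Pairs $z_1,\dots,z_m$ are *separate arms* if there are $P_i,Q_i\in\mathcal P$ such that, with $W=\max_iQ_i$ taken entrywise,
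$$\sum_{j\ne i}\|P_i-Q_i\|^2_{z_j,Q_i}<\|P_i-Q_i\|^2_{z_i,W}<\infty\qquad\text{for all }i.\tag{3.1}$$
The *bandit dimension* $\mathfrak b$ is the largest such $m$, or $1$ if there is none.

When all $Q_i$ coincide, (3.1) describes the usual hard bandit instance. Each arm has a perturbation that is more visible at that arm than at all the other arms combined.

Call $z$ a *garbling* of $z'$ if one stochastic matrix $M$ satisfies $Q(\cdot|z)=Q(\cdot|z')M$ for all $Q\in\mathcal P$.

**Lemma 3.4.** We have $\mathfrak b\le2d$. Also, $\mathfrak b$ is at most the size of the largest set of pairs none of which is a garbling of another. In particular, $\mathfrak b\le|\mathcal S||\mathcal A|$.

For example, let $s_{h+1}=(s_h+a_h-\xi_h)_+$, with the stock $s_h+a_h$ capped at a capacity and an unknown demand law on $d$ points. This is inventory control with lost sales. The class is convex, and each stock level is a garbling of every higher level. Hence $\mathfrak b=1$ for all $d$.

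## 4 The Proposed Algorithm

Time is divided into *rounds*, and a single policy $\pi_t$ is played in round $t$. Each of the first $K_0$ rounds consists of one *training* episode. Each later round consists of one training episode and four *sealed* episodes. Sealed trajectories are stored and ignored until they are opened. For these later rounds, $r_t$ denotes the average of the five reward functions.

> **Algorithm 1: HF-DOPS**
>
> 1. Run $K_0$ warm-up rounds and fix the flag rule (Section 4.1).
> 2. For epochs $e=0,1,\dots$, each of $n=2^e$ rounds, fix the weights (4.4). In each round $t$ of the epoch:
>    - Choose $p_t$ by (4.5), and play its policy $\pi_t$ for five episodes.
>    - If $e\ge1$, open a uniformly random unopened sealed trajectory of epoch $e-1$.
>    - Form the payoff $g_t$ by (4.7).
>    - Update the confidence set using the training episode.

The parameters are
$$\gamma=2d\log(3dH^2K^2)+2\log K+2,\qquad\Gamma=c_0d^2\iota^2,\qquad\delta=\Gamma^{-1/2},\qquad\nu=\frac1{2HK|\mathcal Z|},$$
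$$\beta=64\Gamma\log^2\frac2{\delta\nu},\qquad K_0=\lceil\beta\Gamma^2\rceil,\qquad\eta=\sqrt{\mathfrak b\iota/K}\,\log(4HK).$$
Here $c_0,c_1\ge1$ are the absolute constants supplied by Lemmas 4.1 and 6.1, and $c_2=1+2c_1$.

### 4.1 Confidence sets and warm-up

Let $\mathrm{Lik}_t(Q)$ be the product of $Q(x)$ over the training transitions of rounds $1,\dots,t$. Set $\mathcal C_1=\mathcal P$ and
$$\mathcal C_{t+1}=\Big\{Q\in\mathcal C_t:\ \mathrm{Lik}_t(Q)\ge e^{-\gamma}\max_{Q'\in\mathcal C_t}\mathrm{Lik}_t(Q')\Big\}.$$
These sets are nonempty, nested, compact and convex. Fix any $Q_t\in\mathcal C_t$. Let $U_t$ and $L_t$ be the entrywise maximum and minimum over $\mathcal C_t$, and define
$$u_t(z)=\|U_t-L_t\|^2_{z,U_t},\qquad F_t=\min\Big\{1,\sum_{h=1}^Hu_t(z_h)\Big\},\qquad\omega_t=\mathbb E^{\pi_t}_{\mathbb P}F_t.$$

**Lemma 4.1.** For a suitable $c_0$, with probability at least $1-2/K$, we have $\mathbb P\in\mathcal C_t$ for all $t$ and $\sum_t\omega_t\le\Gamma$.

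In warm-up round $t$, the policy $\pi_t$ maximizes $\mathbb E^\pi_{Q_t}F_t$. We write $\mathcal C,Q_\circ,U,L,u,F$ for the objects with index $K_0+1$.

After the warm-up, the agent carries a flag $o_h\in\{0,1\}$ with $o_1=1$. A flag that is off stays off. A flag that is on survives the transition $x=(z,s')$ with probability
$$\kappa(x)=(1-\beta u(z))_+\cdot\mathbf 1\{U(x)-L(x)\le U(x)/\sqrt\beta\}.\tag{4.1}$$
A *node* is a tuple $y=(h,s,o,a)$, and functions of $z$ are regarded as functions of $y$. A node is *active* if $o=1$ and $\beta u(z)\le1$. Every step after an inactive step is inactive.

A *model* assigns a next-state law to every history ending in a pair $z$. It is *$\mathcal C_t$-admissible* if that law always equals $Q(\cdot|z)$ for some $Q\in\mathcal C_t$, which may depend on the history. The *occupancy measure* $p(y,s')$ of a policy and a model is the probability of visiting $y$ and moving to $s'$. We write $p(y)$ for its marginal and $p(\cdot|y)$ for its conditional law.

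**Lemma 4.2.** Let $p$ and $q$ be the occupancy measures of one policy under two $\mathcal C$-admissible models. Then every active node satisfies
$$|p(y)-q(y)|\le\delta\big(\min\{p(y),q(y)\}+\nu\big).$$

### 4.2 Estimating one expectation at a time

For $\mu:\mathcal Z\to(0,\infty)$, define the *leverage*
$$\ell_\mu(z)=\sup_{Q,Q'\in\mathcal C}\frac{\|Q'-Q\|^2_{z,U}}{1/K+\sum_{z'}\mu(z')\|Q'-Q\|^2_{z',Q}}\in[0,2K].\tag{4.2}$$
Changing each $\mu(z')$ by a factor of at most $c$ changes $\ell_\mu$ by a factor of at most $c$. Hence $\ell_\mu$ is continuous in $\mu$.

**Lemma 4.3.** If $\sum_z\mu(z)\le2H$, then $\sum_z\mu(z)\ell_\mu(z)\le5\mathfrak b\log(4HK)$.

The next lemma shows that the leverage controls the variance of a nearly unbiased estimator. This is the main use of convexity.

**Lemma 4.4.** Fix $\mu$, $z$ and $f:\mathcal S\to\mathbb R$, and let $v=[Uf^2](z)$. There is $\psi:\mathcal Z\times\mathcal S\to\mathbb R$ such that, for all $Q\in\mathcal C$ and $D\in\mathcal C-\mathcal C$,
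$$\sum_{z'}\mu(z')[Q\psi^2](z')+K\Big([Df](z)-\sum_{z'}\mu(z')[D\psi](z')\Big)^2\le5\ell_\mu(z)v.\tag{4.3}$$

For an occupancy measure $p$, let $\mu[p](z)$ be $H\nu$ plus the sum of $p(y)$ over the active nodes with pair $z$. Its total mass is at most $2H$. Let $\ell[p](y)=\ell_{\mu[p]}(z)$ on active nodes and $\ell[p](y)=0$ on other nodes. We abbreviate $\mu_t=\mu[p_t]$ and $\ell_t=\ell[p_t]$.

### 4.3 Regularized search on occupancy measures

Let $\mathcal D_t$ be the set of occupancy measures of all policies under $\mathcal C_t$-admissible models. It is described by linear flow equations and the constraints $p(y,\cdot)\in p(y)\{Q(\cdot|z):Q\in\mathcal C_t\}$. It is therefore compact and convex. Each $p\in\mathcal D_t$ is generated by the policy $\pi(a|h,s,o)\propto p(h,s,o,a)$ and the model $p(\cdot|y)$. Where these are undefined, we use a uniform action and the row of $Q_t$.

In epoch $e$, let $\bar\ell$ be the average of $\ell_j$ over the rounds of epoch $e-1$, with $\bar\ell=0$ if $e=0$. Set
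$$w(y)=1/H+u(y)\mathbf 1\{y\text{ active}\}+\bar\ell(y).\tag{4.4}$$
With $\mathrm{kl}(a,b)=a\log(a/b)-a+b$, define the regularizer
$$\Psi(p)=\sum_yw(y)\,\mathrm{kl}(p(y),\nu)+\sum_{y\text{ active}}p(y)\,\|p(\cdot|y)-Q_\circ\|^2_{z,U}.$$
It is nonnegative, continuous and convex, since the second sum consists of perspectives of convex functions.

Write $\langle p,g\rangle=\sum_{y,s'}p(y,s')g(y,s')$. In round $t$ we choose
$$p_t\in\operatorname*{argmax}_{p\in\mathcal D_t}\Big\{\Big\langle p,\ b_t+\sum_{i<t}(g_i+b_i)\Big\rangle-\frac{\Psi(p)}\eta\Big\},\qquad b_t=\frac{c_2\iota\,\ell[p_t]-c_1w}{\eta n},\tag{4.5}$$
where the sum runs over the earlier rounds of the current epoch. This is a fixed-point condition. The set of maximizers is nonempty and convex, and has a closed graph as a function of the argument of $\ell[\cdot]$. Kakutani's theorem therefore gives a solution.

It remains to define $g_t$. Under $\pi_t$ and the model $p_t(\cdot|\cdot)$, let $V_t(y,s')\in[0,1]$ be the expected sum of $r_t$ over the steps after $y$, given the next state $s'$. Put
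$$f_t(y,s')=V_t(y,s')-\sum_{s''}p_t(s''|y)V_t(y,s''),\qquad v_t(y)=[Uf_t^2](y).$$
Let $\mathcal Y_t=\{y\text{ active}:\eta^2v_t(y)\le w(y)\}$, except that $\mathcal Y_t=\emptyset$ in epoch $0$.

Suppose that the opened trajectory $(x_h)_{h\le H}$ comes from round $j$. For $y\in\mathcal Y_t$, take $\psi$ from Lemma 4.4, applied to $\mu_j$, the pair of $y$, and $f_t(y,\cdot)$. Define
$$m_t(y)=[Q_tf_t](y)+\sum_{h\text{ active}}\big(\psi(x_h)-[Q_t\psi](z_h)\big).\tag{4.6}$$
Let $\hat m_t(y)$ be $m_t(y)$ clipped to $[-w(y)/\eta,\,w(y)/\eta]$. The payoff is
$$g_t(y,s')=r_t(y)+\mathbf 1\{y\in\mathcal Y_t\}\big(\hat m_t(y)-f_t(y,s')+c_1\eta v_t(y)\big).\tag{4.7}$$

## 5 Main Results

### 5.1 Regret upper bound for HF-DOPS

**Theorem 5.1.** Under Assumptions 3.1 and 3.2, HF-DOPS satisfies
$$\mathbb E[\mathrm{Regret}(K)]\le C\sqrt{\mathfrak bK\iota}\,\log(4HK)+Cd^6\iota^8.$$

**Remark 5.2.** Lemma 3.4 gives the following leading terms. All logarithms are omitted, including $\log(|\mathcal S||\mathcal A|)$.

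| Class | Ji et al. (2023) | Theorem 5.1 |
|---|---|---|
| Linear mixture MDP | $d\sqrt K$ | $\sqrt{dK}$ |
| Tabular, with $S$ states and $A$ actions | $S^2A\sqrt K$ | $\sqrt{SAK}$ |
| Pairs covered by $m$ garbling chains | $d\sqrt K$ | $\sqrt{mK}$ |
| Inventory control with lost sales | $d\sqrt K$ | $\sqrt K$ |

The improvement concerns large $K$. The bound of Ji et al. (2023) has the smaller additive term $d^2$ and holds with high probability, and its proof does not need an oblivious adversary.

**Remark 5.3.** The theorem also covers a known fixed nonnegative reward whose sum along every trajectory is at most $1$, as in Zhou and Gu (2022). Round the rewards down to multiples of $1/(HK)$. Record in the state the step and the accumulated reward, capped at $1$. Then append $H$ absorbing steps, each paying the recorded total divided by $2H$. Every new row is known or is a relabelled old row, so neither $d$ nor $\mathfrak b$ increases. Values are halved, up to an error of $1/K$.

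### 5.2 Hardness Results

**Theorem 5.4.** Let $m\ge8$, $N\ge1$, $H\ge2$ and $K\ge mN$. There is a convex class with $\mathfrak b\le m$, $|\mathcal S|\le4^N$ and $|\mathcal A|\le m2^N$, and a fixed reward satisfying Assumption 3.1, such that every algorithm has
$$\mathbb E[\mathrm{Regret}(K)]\ge\sqrt{mNK}/80$$
for some kernel in the class.

For $N\ge\log m$ we have $N=\Omega(\log(|\mathcal S||\mathcal A|))$. So the product $\mathfrak b\log(|\mathcal S||\mathcal A|)$ in Theorem 5.1 is necessary.

The next result applies to individual classes. A *bandit problem on $\mathcal P$* consists of a set of arms $\mathcal Z'\subseteq\mathcal Z$ and a known payoff function $f(z,s')$. Under $Q\in\mathcal P$, pulling $z$ reveals $s'\sim Q(\cdot|z)$ and pays $f(z,s')$.

**Theorem 5.5.** Suppose that $Q\le\rho Q'$ entrywise for all $Q,Q'\in\mathcal P$, and that $\mathfrak b\ge72\rho$. There is a bandit problem on $\mathcal P$ with the following property. For all large $K$ and every algorithm, there is $Q\in\mathcal P$ under which every arm's payoff has second moment at most $2$ and the expected regret is at least $\sqrt{\mathfrak bK/\rho}\,/28$.

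**Remark 5.6.** Fix a class with constant $\rho$ and let $K$ grow. Up to logarithms, adversarial RL on the class is then no harder than a bounded-variance stochastic bandit on the same class. If $\mathfrak b<72\rho$, Theorem 5.1 already gives the two-armed rate $\sqrt K$, again up to logarithms.

## 6 Proof Overview

Let $\mathbb E_t$ condition on the training trajectories before round $t$, and on the identities and contents of the trajectories opened before round $t$. The rewards are oblivious, so an unopened trajectory has influenced nothing. We may therefore generate it at the moment it is opened. **Given the past and its round $j$, the opened trajectory is a fresh episode of $\pi_j$.**

Call round $t$ *good* if $\mathbb P\in\mathcal C_t$ and $\sum_{i\le t}\omega_i\le\Gamma$. This event is determined at the start of the round, and the good rounds form an initial segment. Let $q^*$ and $q_t$ be the occupancy measures of $\pi^*$ and $\pi_t$ under $\mathbb P$. We assume $\eta\le1$, since otherwise Theorem 5.1 is trivial.

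After the warm-up, we decompose
$$V^{\pi^*}(r_t)-V^{\pi_t}(r_t)=\underbrace{V^{\pi^*}(r_t)-\mathbb E_t\langle q^*,g_t\rangle}_{I_1}+\underbrace{\mathbb E_t\langle q^*-p_t,g_t\rangle}_{I_2}+\underbrace{\mathbb E_t\langle p_t,g_t\rangle-V^{\pi_t}(r_t)}_{I_3}.\tag{6.1}$$

**Bounding $I_1$.** Each $\hat m_t(y)$ estimates one number from fresh data. It needs no uniform convergence over value functions, which is why no factor of $d$ appears.

**Lemma 6.1.** For a suitable $c_1$, in every good round and for every $y\in\mathcal Y_t$,
$$\mathbb E_t\hat m_t(y)^2\le c_1w(y)v_t(y),\qquad\big|\mathbb E_t\hat m_t(y)-[\mathbb Pf_t](y)\big|\le c_1\eta v_t(y)+\frac{c_1w(y)}{\eta n}.$$

Since $q^*$ follows the true kernel, (4.7) gives
$$I_1\le c_1\langle q^*,w\rangle/(\eta n).\tag{6.2}$$

**Bounding $I_2$.** The weight $w(y)$ in the regularizer cancels the factor $w(y)$ in the variance. What remains is the total variance of a return in $[0,1]$, which does not grow with $H$.

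**Lemma 6.2.** There are random variables $\Xi_t$, with $\mathbb E_t\Xi_t\le C\eta$ in good rounds, such that summing over the good rounds of any epoch gives
$$\sum_t\langle q^*-p_t,g_t+b_t\rangle\le\frac{\iota\langle q^*,w\rangle+5}\eta+\sum_t\Xi_t.$$

**Bounding $I_3$.** The correction in (4.7) cancels the first-order error of the planning model. The remaining error carries the small factor $\delta$.

**Lemma 6.3.** In every good round after the warm-up,
$$I_3\le\frac{c_1\langle p_t,w\rangle}{\eta n}+C\big(\eta+\delta\sqrt{\omega_t}+1/K\big)+\mathbf 1\{e=0\}.$$

The term $\langle q^*,w\rangle$ is large when the previous epoch covered $\pi^*$ poorly. In that case the bonuses of the previous epoch produced negative regret of the same size. These terms telescope across epochs, and the agent's own bonuses are bounded by Lemma 4.3. Appendix B.1 gives the calculation.

## 7 Conclusion

For convex model classes, the leading term of horizon-free regret is controlled by the bandit dimension, even with adversarial rewards. The number of parameters enters polynomially only through an additive term. It remains open to obtain this bound in polynomial time, against adaptive adversaries, or with an additive term polynomial in $\mathfrak b$ instead of $d$.

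## Appendix A: Proof of Lemmas in Sections 3, 4 and 6

### A.1 Proof of Lemma 3.4

Take separate arms and write $D_i=P_i-Q_i$. On the span of $\mathcal P$, define the quadratic forms
$$A_j(D)=\sum_{s':W(z_j,s')>0}\frac{D(z_j,s')^2}{W(z_j,s')},\qquad A=\sum_jA_j.$$
Since $W\ge Q_i$, (3.1) gives $A_i(D_i)>A(D_i)/2$. Viewing the forms as matrices, we get $\mathrm{tr}(A^\dagger A_i)>1/2$. These traces sum to $\mathrm{rank}\,A\le d$, so $m\le2d$.

If $z_i$ is a garbling of $z_j$ for some $j\ne i$, the data-processing inequality for $\chi^2$ gives
$$\|D_i\|^2_{z_i,W}\le\|D_i\|^2_{z_i,Q_i}\le\|D_i\|^2_{z_j,Q_i}.$$
This contradicts (3.1). ∎

### A.2 Proof of Lemma 4.1

Choose a basis $B_1,\dots,B_d\in\mathcal P$ of the span with maximal absolute determinant. By Cramer's rule, each $Q\in\mathcal P$ equals $\langle\theta,\phi(\cdot)\rangle$, where $\phi=(B_1,\dots,B_d)$ and $\theta\in[-1,1]^d$. Let $\theta^*$ represent $\mathbb P$.

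*Likelihood bound.* Round $\theta$ up to multiples of $1/(dH^2K^2)$. This gives a function $\bar Q\ge Q$ whose rows have excess mass at most $(HK)^{-2}$. There are at most $M=(3dH^2K^2)^d$ such functions. Put
$$a(z)=\sum_{s'}\sqrt{\bar Q\mathbb P}(z,s'),\qquad\mathsf h_Q(z)=\sum_{s'}\big(\sqrt Q-\sqrt{\mathbb P}\big)^2(z,s').$$
Then $a\le1-\mathsf h_Q/2+1/(HK)$.

Since $ae^{1-a}\le1$, the product of $\sqrt{\bar Q(x)/\mathbb P(x)}\,e^{1-a(z)}$ over training transitions is a nonnegative supermartingale. By Ville's inequality, with probability at least $1-1/K$ all these products stay below $KM$. On this event, for all $t$ and $Q\in\mathcal P$,
$$\log\frac{\mathrm{Lik}_t(Q)}{\mathrm{Lik}_t(\mathbb P)}+\sum\mathsf h_Q(z)\le\gamma,$$
where the sum is over the training steps through round $t$. Hence $\mathbb P$ is never removed, and every $Q\in\mathcal C_{t+1}$ has $\sum\mathsf h_Q(z)\le2\gamma$.

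*Potential bound.* Let $R^2=4d+8\gamma$ and $G_1=I$. Omitting terms with $\phi=0$, define
$$\zeta_t(x)=R\|\phi(x)\|_{G_t^{-1}},\qquad\sigma_t=\mathbb P+\zeta_t,\qquad G_{t+1}=G_t+\sum_{h,s'}\frac{\phi\phi^\top}{\sigma_t}(z^t_h,s'),$$
where $z_h^t$ are the training pairs of round $t$.

We claim that $|Q-\mathbb P|\le\zeta_t$ for $Q\in\mathcal C_t$. Assume this for all $i<t$. Then $Q,\mathbb P\le\sigma_i$, so $\|Q-\mathbb P\|^2_{z,\sigma_i}\le4\mathsf h_Q(z)$. Therefore $\|\theta-\theta^*\|^2_{G_t}\le4d+8\gamma$, and Cauchy–Schwarz proves the claim.

Next, $(U_t-L_t)^2/U_t\le8\zeta_t^2/\sigma_t$ entrywise. If $\zeta_t\le\mathbb P$, this follows from $U_t-L_t\le2\zeta_t$ and $U_t\ge\sigma_t/2$. Otherwise the left side is at most $\sigma_t\le4\zeta_t^2/\sigma_t$. The value $\hat F_t$ of $F_t$ on the training trajectory thus satisfies
$$\hat F_t\le8R^2\min\big\{1,\mathrm{tr}\big(G_t^{-1}(G_{t+1}-G_t)\big)\big\}\le16R^2\log\frac{\det G_{t+1}}{\det G_t}.$$
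We have $\|\phi\|_2^2/\sigma_t\le\|\phi\|_2\|G_t\|^{1/2}$ and $\sum_{s'}\|\phi(z,s')\|_2\le d$. Hence $\|G_{t+1}\|\le\|G_t\|+dH\|G_t\|^{1/2}$, so $\|G_t\|^{1/2}\le1+dHK$ throughout. It follows that $\sum_t\hat F_t\le32R^2d\log(1+dHK)$.

Finally, $e^{-x}\le1-x/2$ on $[0,1]$, so $\exp\sum_t(\omega_t/2-\hat F_t)$ is a supermartingale. With probability at least $1-1/K$, we get $\sum_t\omega_t\le2\sum_t\hat F_t+2\log K$. This is $O(d^2\iota^2)$. ∎

### A.3 Proof of Lemma 4.2

Let $\alpha=\sqrt\beta/4$. Call $x$ *reliable* if the indicator in (4.1) equals $1$, and ignore entries with $U=0$. Take rows $Q,Q'$ of members of $\mathcal C$ at a pair $z$.

On reliable entries $Q\ge U/2$, so $a=Q'/Q-1$ satisfies $|\alpha a|\le1/2$. Moreover,
$$\sum_{\rm rel}Qa^2\le2u,\qquad\sum_{\rm rel}Qa=\sum_{\rm unrel}(Q-Q')\le\sum_{\rm unrel}(U-L)\le\sqrt\beta\,u.$$
Using $(1+a)^\alpha\le1+\alpha a+\alpha^2a^2$, we obtain
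$$\sum_{s'}\kappa\,Q\,(Q'/Q)^\alpha\le(1-\beta u)_+(1+\beta u)\le1.$$
Let $Z$ be the likelihood ratio of the second model to the first, along the path up to step $h$. Iterating the last display gives $\mathbb E[Z^\alpha o_h]\le1$ under the first model. Hölder's inequality now gives $q(y)\le p(y)^{1-1/\alpha}$ for active $y$.

Put $\xi=\delta\nu/2$, so that $\xi^{-1/\alpha}=e^{\delta/2}\le1+\delta$. Then $q(y)\le(1+\delta)\max\{p(y),\xi\}$, and so $q(y)-p(y)\le\delta(p(y)+\nu)$. Exchanging the models completes the proof. ∎

We will need four more properties of the flag.

**Lemma A.1.** Let $t>K_0$ be a good round, and let $X=\sum_{h\text{ active}}u(z_h)$. For every policy:

- (a) Under every $\mathcal C$-admissible model, $\mathbb EX\le1$. The same holds for the remaining part of the sum, given any history.
- (b) Under $\mathbb P$, $\mathbb E\sum_{h\text{ active}}u_t(z_h)\le2\mathbb EF_t$.
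- (c) Under $\mathbb P$, $\mathbb E[X\mathbf 1_E]\le2\Pr(E)+\nu$ for every event $E$.
- (d) Under $\mathbb P$, an inactive node is visited with probability at most $C\delta^2$.

*Proof.* (a) An active step switches the flag off with probability at least $\beta u(z_h)$, and this happens at most once.

(b) Let $T$ be the first step at which $\sum_{h\le T}u_t(z_h)>1$, or $H+1$ if there is none. The steps before $T$ contribute at most $\mathbb EF_t$. Since $u_t\le u$, part (a) bounds the rest by $\Pr(T\le H)\le\mathbb EF_t$.

(c) The process $o_h\exp(\beta\sum_{i<h}u(z_i))$ is a supermartingale. If $X>2$, it exceeds $e^\beta$ at the last active step. So $\Pr(X>2)\le e^{-\beta}$. Now use $X\le H$ and $He^{-\beta}\le\nu$.

(d) For each warm-up round $i$, Lemma C.2 and the choice of $\pi_i$ give
$$\mathbb E^\pi_{\mathbb P}F\le\mathbb E^\pi_{\mathbb P}F_i\le14\,\mathbb E^{\pi_i}_{Q_i}F_i\le196\,\omega_i.$$
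Averaging over $i$ yields $\mathbb E^\pi_{\mathbb P}F\le196\Gamma/K_0$.

Unreliable entries at $z$ have total probability at most $\beta u(z)$. So an active step switches the flag off with probability at most $2\beta u(z)$. A visit to an inactive node requires either such a switch or $F>1/\beta$. By (b) at index $K_0+1$, its probability is at most $5\beta\,\mathbb EF\le980/\Gamma$. ∎

### A.4 Proof of Lemma 4.3

Fix $\theta>0$, and suppose that $\{z:\ell_\mu(z)>\theta\}$ has mass $M>0$. For each $z$ in this set, choose $Q_z,Q'_z$ for which the ratio in (4.2) exceeds $\theta$. Put
$$a(z,z')=\|Q_z'-Q_z\|^2_{z',Q_z}\big/\|Q'_z-Q_z\|^2_{z,U}.$$
Then $\sum_{z'}\mu(z')a(z,z')<1/\theta$.

Draw $m=\lceil\theta M/2\rceil$ independent points from $\mu$ conditioned on the set. For each $i$,
$$\mathbb E\sum_{j\ne i}a(z_i,z_j)\le\frac{m-1}{\theta M}\le\frac12.$$
By Markov's inequality, in some outcome at least $m/2$ of these sums are below $1$. The corresponding points are separate arms. Indeed, $W\le U$ gives the first inequality in (3.1), and $a(z_i,z_i)<\infty$ gives the second.

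Hence $M\le4\mathfrak b/\theta$. Integrating over $\theta$,
$$\sum_z\mu(z)\ell_\mu(z)\le1+\int_{1/(2H)}^{2K}\frac{4\mathfrak b}\theta\,d\theta\le5\mathfrak b\log(4HK).\qquad∎$$

### A.5 Proof of Lemma 4.4

Write $\ell=\ell_\mu(z)$. Take $Q,Q',Q''\in\mathcal C$ and $D=Q'-Q''$. Apply (4.2) to $(Q+Q')/2$ and $(Q+Q'')/2$, which lie in $\mathcal C$. Together with $[Df](z)^2\le v\|D\|^2_{z,U}$, this gives
$$\frac{[Df](z)^2}{1/K+\sum_{z'}\mu(z')\|D\|^2_{z',Q}}\le4\ell v.\tag{A.1}$$
If $\ell v=0$, taking $Q=(Q'+Q'')/2$ shows that $[Df](z)=0$, so $\psi=0$ works.

Otherwise let $a_0=\sqrt{5K\ell v}$. The triples $(Q,E,a)$ with $Q\in\mathcal C$, $0\le a\le a_0$ and $E\in a(\mathcal C-\mathcal C)$ form a compact convex set. Define
$$\Lambda(\psi;Q,E,a)=\sum_{z'}\mu(z')[Q\psi^2](z')+2\Big([Ef](z)-\sum_{z'}\mu(z')[E\psi](z')\Big)-\frac{a^2}K.$$
This is convex in $\psi$ and concave in the triple. For $E=aD$ with $a>0$,
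$$\inf_\psi\Lambda=2a[Df](z)-a^2\Big(\frac1K+\sum_{z'}\mu(z')\|D\|^2_{z',Q}\Big)\le4\ell v$$
by (A.1). For $a=0$ the infimum is $0$. By Sion's theorem, some $\psi$ has $\Lambda<5\ell v$ for all triples.

Fix $Q$ and $D$, and let $B$ be the absolute value of the bias in (4.3). The set $\mathcal C-\mathcal C$ is symmetric, so
$$\sum_{z'}\mu(z')[Q\psi^2](z')+2aB-a^2/K<5\ell v\qquad\text{for all }a\in[0,a_0].$$
Taking $a=a_0$ shows that $KB<a_0$. Taking $a=KB$ gives (4.3). ∎

### A.6 Proof of Lemma 6.1

Fix $y$ and condition also on $j$. Write $\mu=\mu_j$, $\ell=\ell_j(y)$, $v=v_t(y)$ and $D=\mathbb P-Q_t$. Let $\mu^\circ(z)$ be the expected number of active visits to $z$ in the opened trajectory. Lemma 4.2 gives
$$|\mu-\mu^\circ|\le\delta\mu+H\nu,\qquad\mu^\circ\le2\mu,\qquad\mu\le2\mu^\circ+2H\nu.$$
Put $A(z)=[(\mathbb P+Q_t)\psi^2](z)$ and $\Delta(z)=\|D\|^2_{z,\mathbb P+Q_t}$. Then $[D\psi]^2\le A\Delta$, and $\sum\mu A\le10\ell v$ by (4.3).

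Both kernels lie in $\mathcal C_j$, so $\Delta\le\min\{2,u_j\}$ by Lemma C.1. Since $|\mathcal Z|H\nu=1/(2K)$, Lemma A.1(b) gives $\sum\mu\Delta\le4\omega_j+2/K$.

*Bias.* The mean of $m_t(y)$ is $[Q_tf_t](y)+\sum\mu^\circ[D\psi]$. By (4.3) and Cauchy–Schwarz, its distance from $[\mathbb Pf_t](y)$ is at most
$$\sqrt{5\ell v/K}+\sum_z(\delta\mu+H\nu)\sqrt{A\Delta}\ \le\ C\sqrt{\ell v\,(\delta^2\omega_j+1/K)}.\tag{A.2}$$

*Second moment.* Split $m_t(y)$ into three terms.

- The first is $[Q_tf_t](y)$. Since $f_t$ has mean zero under $p_t(\cdot|y)$, Lemma C.1 bounds its square by $u(y)v$.
- The second is the martingale $\sum_{h\text{ active}}(\psi(x_h)-[\mathbb P\psi](z_h))$. Its second moment is at most $\sum\mu^\circ[\mathbb P\psi^2]\le10\ell v$.
- The third is $\sum_{h\text{ active}}[D\psi](z_h)$. Its square is at most $X\sum_{h\text{ active}}A(z_h)$. Applying Lemma A.1(c) to each node bounds the expectation by $\sum(2\mu^\circ+H\nu)A\le50\ell v$.

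Hence the second moment is at most $C(u(y)+\ell)v$.

*Averaging over $j$.* The previous epoch had $n/2$ rounds and left $2n$ sealed trajectories. At least $n$ are still unopened, so each $j$ has probability at most $4/n$. Therefore $\mathbb E_tm_t(y)^2\le Cw(y)v$.

In a good round $\sum_j(\delta^2\omega_j+1/K)\le2$. So (A.2) and Cauchy–Schwarz bound the bias by
$$C\sqrt{w(y)v/n}\le C\eta v+Cw(y)/(\eta n).$$
Clipping does not increase the second moment. It changes the mean by at most $\eta\,\mathbb E_tm_t(y)^2/w(y)\le C\eta v$. None of these constants depends on the value of $c_1$ used by the algorithm, so we may choose $c_1$ large enough. ∎

### A.7 Proof of Lemma 6.2

Under $\pi_t$ and the planning model, the return lies in $[0,1]$. The law of total variance gives $\langle p_t,f_t^2\rangle\le1$. Lemmas C.1 and A.1(a) then give
$$\sum_{y\text{ active}}p_t(y)v_t(y)\le3.\tag{A.3}$$

Let $J_t$ be the objective in (4.5), and take $p\in\mathcal D_t$. If $p_t(y)=0<p(y)$ for some $y$, moving toward $p$ increases $J_t$ with infinite slope, which is impossible. The first-order optimality condition therefore applies. Computing the Bregman divergence of $\Psi$ gives
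$$\eta\big(J_t(p_t)-J_t(p)\big)\ge\sum_yw(y)\,\mathrm{kl}(p(y),p_t(y))+\sum_{y\text{ active}}p(y)\|p(\cdot|y)-p_t(\cdot|y)\|^2_{z,U}.$$
For $y\in\mathcal Y_t$, the centering of $f_t$ gives
$$-\sum_{s'}p(s'|y)f_t(y,s')\le\frac1\eta\|p(\cdot|y)-p_t(\cdot|y)\|^2_{z,U}+\frac{\eta v_t(y)}4.$$
Put $a=r_t+\mathbf 1_{\mathcal Y_t}(\hat m_t+(c_1+\frac14)\eta v_t)$. Combining the last two displays and maximizing over each $p(y)\ge0$, we get
$$J_t(p)+\langle p,g_t\rangle\le J_t(p_t)+\langle p_t,g_t\rangle+\Xi_t,\tag{A.4}$$
where
$$\Xi_t=\frac\eta4\sum_{y\in\mathcal Y_t}p_tv_t+\sum_y\frac{wp_t}\eta\Big(e^{\eta a/w}-1-\frac{\eta a}w\Big).$$
By the clipping and the definition of $\mathcal Y_t$, we have $|\eta a/w|\le c_1+3$. So the second sum is at most $C\eta\sum_yp_ta^2/w$. Lemma 6.1 gives $\mathbb E_ta^2/w\le C(1/H+\mathbf 1_{\mathcal Y_t}v_t)$. With (A.3), this proves $\mathbb E_t\Xi_t\le C\eta$.

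Let $\Phi_t$ be the maximum of $J_t(p)+\langle p,g_t\rangle$ over $\mathcal D_t$, and set $\Phi=0$ at the start of the epoch. The sets are nested and $\Psi\ge0$, so (A.4) gives
$$\Phi_t\le\Phi_{t-1}+\langle p_t,g_t+b_t\rangle+\Xi_t.$$
Sum this inequality, and use $q^*\in\mathcal D_t$ at the last good round. The regret in the lemma is then at most $\Psi(q^*)/\eta+\sum_t\Xi_t$. Finally, $w\le4K$ and Lemma A.1(a) give
$$\Psi(q^*)\le\log(1/\nu)\langle q^*,w\rangle+\nu\sum_yw(y)+1\le\iota\langle q^*,w\rangle+5.\qquad∎$$

### A.8 Proof of Lemma 6.3

In epoch $0$ we have $g_t=r_t$, so $I_3\le1$. Let $e\ge1$, and write $\varepsilon(y)=[\mathbb Pf_t](y)$. By Lemma C.1, $|\varepsilon|\le\min\{1,\sqrt{u_tv_t}\}$.

At an active node outside $\mathcal Y_t$, we have $u_t\le w<\eta^2v_t$, so $|\varepsilon|\le\eta v_t$. Lemma 6.1 and (A.3) therefore give
$$\mathbb E_t\langle p_t,g_t\rangle\le\langle p_t,r_t\rangle+\sum_{y\text{ active}}p_t(y)\varepsilon(y)+C\eta+\frac{c_1\langle p_t,w\rangle}{\eta n}.$$
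Telescoping the Bellman equations of the planning model along a true trajectory gives
$$V^{\pi_t}(r_t)=\langle p_t,r_t\rangle+\sum_yq_t(y)\varepsilon(y).$$

It remains to compare the two sums. On active nodes, Lemma 4.2, Cauchy–Schwarz, (A.3) and Lemma A.1(b) give
$$\sum_{y\text{ active}}|p_t-q_t||\varepsilon|\le\delta\sum_{y\text{ active}}\sqrt{p_tv_t\cdot q_tu_t}+\frac1K\le\delta\sqrt{6\omega_t}+\frac1K.$$

Let $T$ be the first inactive step, and let $\mathcal H_T$ be the history through its action. All later steps are inactive. Given $\mathcal H_T$, the expected sum of $\varepsilon$ from step $T$ onward is the true remaining value minus the remaining value in the planning model. Lemmas C.2 and A.1(d) yield
$$\Big|\sum_{y\text{ inactive}}q_t\varepsilon\Big|\le5\,\mathbb E\Big[\mathbf 1\{T\le H\}\sqrt{\mathbb E[F_t|\mathcal H_T]}\Big]\le5\sqrt{\Pr(T\le H)\,\omega_t}\le C\delta\sqrt{\omega_t}.\qquad∎$$

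## Appendix B: Proof of the Main Results

### B.1 Proof of Theorem 5.1

The warm-up and a final incomplete round cost at most $K_0+4=O(d^6\iota^8)$. By Lemma 4.1, the rounds that are not good cost at most $2$ in expectation. Each remaining round costs five times (6.1).

Let $R_e=2^{-e}\sum_t\langle q^*,\ell_t\rangle\ge0$, where the sum is over the good rounds of epoch $e$, and let $R_{-1}=0$. Suppose that epoch $e$ contains a good round. Then all of epoch $e-1$ is good, so (4.4) and Lemma A.1(a) give $\langle q^*,w\rangle\le2+R_{e-1}$.

Put $Y_t=\langle q^*-p_t,g_t\rangle-\Xi_t$. Lemma 6.2, Lemma 4.3 and the definition of $b_t$ give, over the good rounds of the epoch,
$$\sum_tY_t\le\frac{\iota\langle q^*,w\rangle+5}\eta+\frac{c_2\iota}\eta\big(5\mathfrak b\log(4HK)-R_e\big)+\frac{c_1}{\eta n}\sum_t\langle q^*-p_t,w\rangle.$$
We have $I_2\le\mathbb E_tY_t+C\eta$. Add (6.2) and Lemma 6.3. The terms $\langle p_t,w\rangle$ cancel, and the total coefficient of $\langle q^*,w\rangle$ is at most $(\iota+2c_1)/\eta\le c_2\iota/\eta$. So the sum of (6.1) over these rounds is at most
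$$\frac{c_2\iota}\eta(R_{e-1}-R_e)+\frac{C\mathfrak b\iota\log(4HK)}\eta+C\sum_t\Big(\eta+\delta\sqrt{\omega_t}+\frac1K\Big)+\sum_t(\mathbb E_tY_t-Y_t).$$

Now sum over the epochs that contain a good round, of which there are at most $1+\log_2K$. The first term telescopes to a nonpositive number. Over good rounds, $\delta\sum_t\sqrt{\omega_t}\le\delta\sqrt{K\Gamma}=\sqrt K$. The last term has mean zero, because goodness is determined at the start of each round. Hence
$$\mathbb E[\mathrm{Regret}(K)]\le C\Big(\frac{\mathfrak b\iota\log^2(4HK)}\eta+\eta K+\sqrt K+d^6\iota^8\Big).$$
Substituting $\eta$ proves the theorem. ∎

### B.2 Proof of Theorem 5.4

The source of the logarithm is a hidden biased statistic, as in Chen (2026). Here the statistic is a parity, so $N$ bits hide $2^N-1$ candidates.

An action is a pair $(i,T)$ with $1\le i\le m$ and $\emptyset\ne T\subseteq\{1,\dots,N\}$. From $s_1$ it leads to the absorbing state $(T,\xi)$, where $\xi\sim\lambda_i$ lies in $\{\pm1\}^N$. That state pays $(1+\xi^T)/(2H)$ per step, where $\xi^T=\prod_{l\in T}\xi_l$. The initial state pays $0$.

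Let $\mathcal P$ contain all choices of $\lambda_1,\dots,\lambda_m$. Initial actions with the same $i$ are garblings of each other, and a known row is a garbling of every row. So $\mathfrak b\le m$ by Lemma 3.4.

Let $\Pr_0$ be the law of the interaction when all $\lambda_i$ are uniform. Choose $i$ whose number $n_i$ of uses at $s_1$ has $\mathbb E_0n_i\le K/m$. Put $M=\lfloor4K/m\rfloor\le K/2$. Then $\Pr_0(n_i\le M)\ge3/4$.

Let $\epsilon^2=mN/(25K)$. Define $\Pr_T$ by changing $\lambda_i$ to $2^{-N}(1+\epsilon\xi^T)$. If all samples are drawn in advance, the event $\{n_i\le M\}$ depends on the samples from $\lambda_i$ only through the first $M$.

Parities are orthogonal. So for these $M$ samples, the $\chi^2$-divergence of the uniform mixture over $T$ from the uniform law is
$$\frac{(1+\epsilon^2)^M-1}{2^N-1}\le\frac{2^{N/4}-1}{2^N-1}\le\frac14.$$
The total variation distance is thus at most $1/4$, and $\Pr_T(n_i\le M)\ge1/2$ for some $T$. Under $\Pr_T$, every initial action other than $(i,T)$ loses at least $\epsilon/4$. The expected regret is at least $K\epsilon/16=\sqrt{mNK}/80$. ∎

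### B.3 Proof of Theorem 5.5

Take $\mathfrak b$ separate arms, and let $Q_0$ be the average of the $Q_i$. Let $D_i$ be the positive multiple of $P_i-Q_i$ for which $a_{ij}=\|D_i\|^2_{z_j,Q_0}$ satisfies $a_{ii}=1$. Since $Q_i/\rho\le Q_0\le W$, (3.1) gives $\sum_{j\ne i}a_{ij}\le\rho$.

Keep the indices $j$ with $\sum_{i\ne j}a_{ij}\le2\rho$. There are $m\ge\mathfrak b/2\ge36\rho$ of them. These are the arms, with payoffs $f(z_j,s')=D_j(z_j,s')/Q_0(z_j,s')$.

Let $\epsilon^2=m/(24\rho K)$. For large $K$, we have $Q_0+\epsilon D_i\in\mathcal P$ and $|\epsilon D_i|\le Q_0/2$. Under this kernel all second moments are at most $2$. Arm $i$ has mean $\epsilon$, and arm $j$ has mean at most $\epsilon\sqrt{a_{ij}}$. So each pull outside $\mathcal N_i=\{j:a_{ij}>1/4\}$ loses at least $\epsilon/2$.

Each arm lies in at most $9\rho$ of the sets $\mathcal N_i$. Under $Q_0$, the expected fraction of pulls in $\mathcal N_i$, averaged over the kept indices $i$, is therefore at most $1/4$.

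A pull of arm $j$ contributes at most $\epsilon^2a_{ij}$ to the divergence $\mathrm{KL}(Q_0\|Q_0+\epsilon D_i)$ between the laws of the interaction. The average divergence is thus at most $3\rho\epsilon^2K/m=1/8$. By Pinsker's inequality, the average total variation distance is at most $1/4$.

Hence for some $i$, at least half of the pulls under $Q_0+\epsilon D_i$ fall outside $\mathcal N_i$ in expectation. The regret is at least $K\epsilon/4\ge\sqrt{\mathfrak bK/\rho}\,/28$. ∎

## Appendix C: Auxiliary Lemmas

We use three classical results.

- *Ville's inequality.* A nonnegative supermartingale starting at $1$ ever reaches $c$ with probability at most $1/c$.
- *Sion's theorem.* For a continuous convex-concave function on a product of convex sets, one of them compact, the infimum and supremum can be exchanged.
- *Kakutani's theorem.* A correspondence from a nonempty compact convex subset of Euclidean space to itself, with closed graph and nonempty convex values, has a fixed point.

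**Lemma C.1.** The widths $u_t(z)$ are nonincreasing in $t$. For $Q,Q'\in\mathcal C_t$ and $|f|\le1$, at every pair $z$,
$$\|Q-Q'\|^2_{z,\max\{Q,Q'\}}\le\min\{2,u_t\},\qquad[(Q-Q')f]^2\le u_t[U_tf^2],\qquad[U_tf^2]\le2[Qf^2]+u_t.$$

*Proof.* The quantity $(b-a)^2/b$ grows when the interval $[a,b]\subseteq[0,\infty)$ is enlarged, and it is at most $b-a$. This gives the monotonicity and the first inequality. The second is Cauchy–Schwarz. The third follows from $U_t-2L_t\le(U_t-L_t)^2/U_t$. ∎

**Lemma C.2.** Let $\mathbb E$ and $\mathbb E'$ refer to one policy under two $\mathcal C_t$-admissible models. For every function $G$ of the trajectory with values in $[0,1]$,
$$|\mathbb E'G-\mathbb EG|\le5\sqrt{\mathbb EF_t},\qquad\mathbb E'F_t\le14\,\mathbb EF_t.$$
The same holds when both processes start from a given history.

*Proof.* Let $\mathcal H_h$ be the history through action $a_h$. Let $X_h$ be the mean of $G$ when the primed model is run from $\mathcal H_h$, and let $X_{H+1}=G$. Under the unprimed model, put
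$$\Delta_h=\mathbb E[X_{h+1}|\mathcal H_h]-X_h,\qquad\sigma_h^2=\mathrm{Var}(X_{h+1}|\mathcal H_h).$$
Apply Lemma C.1 to the centered mean of $X_{h+1}$ given $\mathcal H_h$ and $s_{h+1}$. For $0<\lambda\le1/4$, this gives
$$|\Delta_h|\le\sqrt{u_t(z_h)\big(2\sigma_h^2+u_t(z_h)\big)}\le\lambda\sigma_h^2+u_t(z_h)/\lambda.$$

Let $T$ be the first step at which $\sum_{h\le T}u_t(z_h)>1$, or $H+1$ if there is none. Write $m=\mathbb EF_t$ and $D=\mathbb E\sum_{h<T}|\Delta_h|$. Both $\Pr(T\le H)$ and $\mathbb E\sum_{h<T}u_t(z_h)$ are at most $m$.

Since $\mathbb E[X_{h+1}^2|\mathcal H_h]-X_h^2\ge\sigma_h^2-2|\Delta_h|$, we have
$$\mathbb E\sum_{h<T}\sigma_h^2\le\mathbb EX_T^2+2D\le\mathbb EG+m+2D.$$
Therefore $D\le\lambda(\mathbb EG+m+2D)+m/\lambda$, and
$$|\mathbb E'G-\mathbb EG|\le D+m\le2\lambda\,\mathbb EG+3m/\lambda.$$
For the second claim, take $G=F_t$ and $\lambda=1/4$. For the first, take $\lambda=\sqrt m$ if $0<m\le1/16$, and let $\lambda\to0$ if $m=0$. It is trivial for $m>1/16$. The argument is unchanged when it starts from a given history. ∎
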